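\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{exxa}[theo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\{#1\}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}:}
\newcommand{\prooflem}[1]{\medskip\noindent\textsc{Proof of Lemma} \ref{#1}:}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\centerline{\Large\bf Maxima of Arbitrarily Transformed Gaussian Triangular Arrays}
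\vskip 0.5cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.8cm

{\bf Abstract:} We consider triangular arrays whose $i$th component is an arbitrary Borel function of the $i$th member of a jointly Gaussian family of standard normal vectors. The functions and the dimension may change from row to row. The cross-covariances are multiples of the identity and satisfy the H\"usler-Reiss condition with a non-degenerate limit. We determine all weak limits of the row maxima: they are exactly the laws obtained by marking the points of the H\"usler-Reiss Poisson process and transforming each coordinate separately. Every such law already occurs in dimension two, whereas dimension one does not suffice. The main step reduces the joint law of rare Gaussian events, in total variation and uniformly in the dimension, to a mixture of one-dimensional models. For finitely many components we also describe the max-stable limits. In contrast, for an elliptical pair of planar vectors with radius in the Weibull max-domain of attraction, under the corresponding condition on the correlation, every bivariate max-infinitely divisible law is a limit.

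\medskip
{\it Key words and phrases:} maxima of triangular arrays; H\"usler-Reiss distribution; skew transformation; max-infinitely divisible distribution; Gaussian isoperimetry; noise stability.

\section{Introduction}\label{sec1}

The componentwise maxima of independent normal pairs with a fixed correlation less than one are asymptotically independent. H\"usler and Reiss \cite{HR} found that dependence survives when the correlation $\rho_n$ in the $n$th row of a triangular array satisfies
\begin{equation}\label{HR2}
\lim_{n\to\infty}(1-\rho_n)\ln n=\lambda^2\in(0,\infty).
\end{equation}
The normalized maxima then have the max-stable limiting distribution function (df)
\[
H_\lambda(x,y)=\exp\Big(-\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)e^{-x}-\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)e^{-y}\Big),
\]
where $\Phi$ is the $N(0,1)$ df. The same limit appears for chi-square arrays \cite{HKW} and for elliptical arrays with radius in the Gumbel max-domain of attraction (MDA) \cite{H13}. Its multivariate versions are the finite-dimensional laws of Brown-Resnick processes \cite{K11,KSH}.

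Hashorva and Ling \cite{HL} asked what skewing does to this limit. For independent $N(0,1)$ variables $X,Y$ they showed that under \eqref{HR2} the half-skew pair
\begin{equation}\label{half}
\big(X,\ \rho_n|X|+\sqrt{1-\rho_n^2}\,Y\big)\quad\text{leads to}\quad H_\lambda(x,y+\ln2)\exp(-e^{-y}/2).
\end{equation}
Thus one absolute value is enough to leave the H\"usler-Reiss family. Further limits come from rows that are not identically distributed \cite{EKS} and from skewing the joint density \cite{BPXS}. These papers start from a specific family of distributions. Here we ask which limits can be produced at all, if each component may be transformed in any way and may depend on any number of Gaussian variables.

Let $T=\{1,\dots,k\}$ with $k\ge2$, or $T=\{1,2,\dots\}$. For each $n$ let $X_{in}$, $i\in T$, be jointly Gaussian centered vectors in $\R^{d_n}$ with
\begin{equation}\label{cov}
\Cov(X_{in},X_{ln})=\rho_{il,n}I_{d_n},\qquad \rho_{ii,n}=1 .
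\end{equation}
We assume the multivariate H\"usler-Reiss condition with a non-degenerate limit:
\begin{equation}\label{HR}
\lim_{n\to\infty}(1-\rho_{il,n})\ln n=\lambda_{il}^2<\infty,\qquad \sum_{i,l}c_ic_l\lambda_{il}^2<0
\end{equation}
for every finitely supported $c\ne0$ with $\sum_i c_i=0$. For $k=2$ this is \eqref{HR2}. Given Borel functions $f_{in}:\R^{d_n}\to\R$, put
\begin{equation}\label{model}
Z_n=\big(f_{in}(X_{in})\big)_{i\in T},\qquad M_n=\text{componentwise maximum of $n$ independent copies of }Z_n .
\end{equation}
Any increasing normalization, linear or not, can be absorbed in $f_{in}$. Nothing is assumed about the regularity of $f_{in}$ or the growth of $d_n$.

Theorem \ref{T1} determines all weak limits of $M_n$. Whatever the transformations are, their only effect in the limit is to attach independent marks to the points of the H\"usler-Reiss Poisson process and to transform each coordinate by a function of the mark. All limits occur with $d_n=2$. One restriction on the limits follows from earlier work: by Borell's inequality \cite{Borell}, a bivariate limit with unit Gumbel margins satisfies $H\le H_\lambda$. Theorem \ref{T3} describes the max-stable limits and shows that this restriction is not sufficient.

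The difficulty is the unbounded dimension. Describing the joint laws of functions of correlated Gaussian vectors is known as the non-interactive simulation problem. For two functions with two values each, Borell's inequality solves it. For more values, \cite{DMN} and \cite{GKR} reduce the problem to a dimension that depends on the correlation and on the permitted additive error; see also \cite{Wang}. For maxima the correlation tends to one and the error must be $o(1/n)$, so these bounds do not give a fixed dimension. Theorem \ref{T2} shows that, for events of probability $O(1/n)$, one scalar per component and a common mark are enough.

The proof reveals a slightly noisy copy of a common Gaussian factor and finds one direction, depending on that copy, in which the rare event sits at a known distance. Conditioning on a noisy copy is the device of Eldan's stochastic localization \cite{Eldan,EM}. The direction comes from the Gaussian isoperimetric inequality through a continuous max-flow min-cut duality, as in \cite{Strang}. A related picture, in which high log scores move like Brownian motions with drift along short Ornstein-Uhlenbeck paths, is used in \cite[Section 10]{SB} to prove a comparison inequality.

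Section \ref{sec2} states the results, including a contrasting one for the Weibull MDA. Section \ref{sec3} has three examples. The proofs are in Section \ref{sec4} and the Appendix.

\section{Main Results}\label{sec2}

\subsection{Gaussian case}

Let $W=(W_i)_{i\in T}$ be Gaussian with $\Var(W_i-W_l)=4\lambda_{il}^2$ and $\E e^{W_i}=1$. With $\one=(1,1,\dots)$, the H\"usler-Reiss exponent measure on $\R^T$ is
\[
\mu(\cdot)=\int_\R \pk{u\one+W\in\cdot}\,m(du),\qquad m(du)=e^{-u}du ,
\]
see \cite{K11}. Substituting $s_i=u+W_i$ gives the following description for each $i$. Under $\mu$ the coordinate $s_i$ is distributed according to $m$, and given $s_i$ the increments $s_l-s_i$, $l\ne i$, are Gaussian with
\begin{equation}\label{incr}
\text{means}\ -2\lambda_{il}^2\quad\text{and covariances}\quad 2(\lambda_{il}^2+\lambda_{ij}^2-\lambda_{lj}^2).
\end{equation}
So $\mu$ depends only on the $\lambda_{il}$. By \eqref{HR} its finite-dimensional projections have continuous densities.

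Let $(V_j,S_j)$, $j\ge1$, be the points of a Poisson process on $[0,1]\times\R^T$ with intensity $dv\otimes\mu$. We call a random element $M$ of $\R^T$ \emph{marked H\"usler-Reiss} if it has the law of $(\sup_j\psi_i(V_j,S_{ji}))_{i\in T}$ for some Borel functions $\psi_i:[0,1]\times\R\to[-\infty,\infty]$. Equivalently, for all finite $I\subset T$ and real $x_i$,
\begin{equation}\label{marked}
\pk{M_i\le x_i,\ i\in I}=\exp\Big(-\int_0^1\mu\{s:\psi_i(v,s_i)>x_i\text{ for some }i\in I\}\,dv\Big).
\end{equation}
The restriction in this formula is that $\psi_i$ depends on $s$ through $s_i$ only. Convergence in $\R^T$ means convergence of the finite-dimensional distributions.

\begin{theo}\label{T1}
Fix correlation matrices $(\rho_{il,n})$ satisfying \eqref{HR}, and let $M_n$ be given by \eqref{cov} and \eqref{model}. For a random element $M$ of $\R^T$ the following are equivalent.

$a)$ $M_n\todis M$ for some dimensions $d_n$ and some Borel functions $f_{in}$.

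$b)$ $M$ is marked H\"usler-Reiss.

$c)$ $M_n\todis M$ for $d_n=2$ and some Borel functions $f_{in}$.
\end{theo}

The main step is an approximation that does not presuppose convergence. Let $\EE=[-\infty,\infty]^T\setminus\{-\infty\one\}$, and write $\|\cdot\|$ for the total variation norm on $\EE$. A measure on $\EE$ is Radon if it is finite on each set $\{z_i>x\}$, $x\in\R$. Let $\KK$ be the class of Radon measures that are the restriction to $\EE$ of the image of $dv\otimes\mu$ under a map $(v,s)\mapsto(\psi_i(v,s_i))_{i\in T}$ as above.

\begin{theo}\label{T2}
Let $T$ be finite and assume \eqref{cov} and \eqref{HR}, with arbitrary $d_n$. Let $f_{in}:\R^{d_n}\to[-\infty,\infty]$ be Borel functions with $\pk{f_{in}(X_{in})>-\infty}=O(1/n)$ for each $i$. Then
\[
\lim_{n\to\infty}\ \inf_{\nu\in\KK}\big\|\,n\pk{Z_n\in\cdot}-\nu\,\big\|=0 .
\]
\end{theo}

We turn to max-stable limits. For probability densities $g_1,\dots,g_k$ on $\R$ put
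\begin{equation}\label{Hg}
G_g(x)=\exp(-V_g(x)),\qquad V_g(x)=\int_\R\E\max_{i\le k}\big\{e^{W_i-x_i}g_i(u+W_i)\big\}\,du .
\end{equation}
This is a max-stable df with unit Gumbel margins.

\begin{theo}\label{T3}
Let $T=\{1,\dots,k\}$, assume \eqref{cov} and \eqref{HR}, and let $H$ be a max-stable df with unit Gumbel margins.

$a)$ $H$ is the limit df of $M_n$ for some $d_n$ and $f_{in}$ if and only if it is a weak limit of dfs of the form \eqref{Hg}.

$b)$ Let $k=2$, $\lambda=\lambda_{12}$, and let $H$ be such a limit. Then $H\le H_\lambda$. If $H=H_\lambda$ on a non-empty open set, then $H=H_\lambda$ everywhere.
\end{theo}

\begin{remark}
$a)$ For $k=2$ the form \eqref{cov} is no restriction. Any jointly Gaussian pair of vectors with canonical correlations at most $\rho_n$ is, in law, a pair of affine images of $X_{1n}$ and $X_{2n}$ in a larger dimension. Indeed, a correlation is lowered by mixing in a coordinate that the other component ignores.

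$b)$ Theorem \ref{T2} can be read as a result on Gaussian noise stability. Let $f_{in}$ label a partition of a set of Gaussian measure $O(1/n)$, with any number of cells. The theorem approximates all joint cell probabilities at once, with total error $o(1/n)$.

$c)$ The classification does not cover degenerate limits in \eqref{HR}, skewing of the joint density as in \cite{BPXS}, or non-Gaussian radii in the Gumbel MDA.
\end{remark}

\subsection{Weibull case}

Let $(X,Y)=RU$ with $X,Y\in\R^2$, where $U$ is uniform on the unit sphere of $\R^4$ and independent of $R\in(0,1]$. Suppose that $t\mapsto\pk{R>1-t}$ is regularly varying at $0$ with index $\alpha>0$. Choose $u_n\downarrow0$ such that the first coordinate $X^{(1)}$ of $X$ satisfies $n\pk{X^{(1)}>1-u_n}\to1$, and let
\begin{equation}\label{Wb}
X_{1n}=X,\qquad X_{2n}=\rho_nX+\sqrt{1-\rho_n^2}\,Y,\qquad 1-\rho_n=O(u_n).
\end{equation}
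The first coordinates form a bivariate elliptical array, and $u_n$ is the scale of $1-\rho_n$ at which the Weibull-type limits of \cite{H13,HL} appear.

\begin{theo}\label{T4}
Under these assumptions, define $M_n$ by \eqref{model} and \eqref{Wb}. A df on $\R^2$ is the limit df of $M_n$ for some Borel functions $f_{1n},f_{2n}$ if and only if it is max-infinitely divisible.
\end{theo}

\begin{remark}
In the Gaussian case no transformation can push the dependence beyond $H_\lambda$. In the Weibull case even complete dependence is attainable. The reason is that exceedances of lower levels are then more strongly dependent, and a transformation can select a thin sector of them.
\end{remark}

\section{Examples}\label{sec3}

By Lemma \ref{Lcone} below, the uniform mark may be replaced by a mark with any $\sigma$-finite distribution.

\begin{exxa}[Half-skew arrays and mixtures]
The second component in \eqref{half} equals $\operatorname{sgn}(X)X'$, where $X'=\rho_nX+\sqrt{1-\rho_n^2}\operatorname{sgn}(X)Y$. The pair $(X,X')$ is Gaussian with correlation $\rho_n$, and $\pk{XX'<0,\,|X'|>\sqrt{\ln n}}=o(1/n)$. So the maxima behave as those of $(X,|X'|)$, which is of the form \eqref{model}. There are two marks of unit weight, one for each tail of $X$, with $(\psi_1,\psi_2)=(s_1,s_2-\ln2)$ and $(\psi_1,\psi_2)=(-\infty,s_2-\ln 2)$. They give the two factors in \eqref{half}.

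Next take $\psi_i(v,s)=s+\xi_i(v)$, where $\xi$ is a mixture of Gaussian vectors of the same kind as $W$, with parameters $\tilde\lambda_{il}^2$. This gives those max-mixtures of \cite{EKS} whose parameters are $\lambda_{il}^2+\tilde\lambda_{il}^2$.
\end{exxa}

\begin{exxa}[Borell's bound is not sufficient]
Consider the Marshall-Olkin dfs
\[
F_\vartheta(x,y)=\exp\big(-e^{-x}-e^{-y}+\vartheta\min(e^{-x},e^{-y})\big),\qquad\text{and put}\quad \vartheta_0=2(1-\Phi(\lambda)).
\]
Standard exponential densities $g_1=g_2$ give $G_g=F_{\vartheta_0}$, a limit with a singular part. Now let $\vartheta_0<\vartheta<1$ and $H=\min(H_\lambda,F_\vartheta)$. This is a max-stable df, because the maximum of two Pickands dependence functions is again one. It satisfies $H\le H_\lambda$, with equality near the diagonal but not for large $|x-y|$. By Theorem \ref{T3}, no transformations in any dimension produce $H$.
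\end{exxa}

\begin{exxa}[Dimension one does not suffice]\label{E3}
Let $k=2$. Take three marks $j=1,2,3$ of unit weight and $\psi_i(j,s)=j\,\ind\{s>0\}$. The resulting law is a limit with $d_n=2$. We check in the Appendix that it is not a limit with $d_n=1$.
\end{exxa}

\section{Proofs}\label{sec4}

Write $\gamma$ for the standard Gaussian measure in any dimension and $\varphi=\Phi'$. The operators
\[
P_\rho F(x)=\int F(\rho x+\sqrt{1-\rho^2}\,z)\,\gamma(dz),\qquad 0<\rho<1,
\]
are symmetric with respect to $\gamma$, and $P_\rho P_{\rho'}=P_{\rho\rho'}$. For smooth Lipschitz $F$ we have $\nabla P_\rho F=\rho P_\rho\nabla F$. For bounded Borel $F$, differentiating the kernel and using Bessel's inequality gives
\begin{equation}\label{Bessel}
|\nabla P_\rho F|^2\le(1-\rho^2)^{-1}P_\rho(F^2).
\end{equation}
We use four classical dimension-free inequalities; see \cite{BGL} for the first three and \cite[Section 1.3]{Nualart} for the last.
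\begin{itemize}
\item[(G1)] (Isoperimetry and co-area.) $\int|\nabla F|\,d\gamma\ge\int_\R\varphi\circ\Phi^{-1}(\gamma\{F>t\})\,dt$ for bounded smooth Lipschitz $F$.
\item[(G2)] (Logarithmic Sobolev.) $\int F^2\ln F^2d\gamma-\int F^2d\gamma\,\ln\int F^2d\gamma\le2\int|\nabla F|^2d\gamma$ for Lipschitz $F$.
\item[(G3)] (Hypercontractivity.) $\pk{N\in A,N'\in B}\le(\gamma(A)\gamma(B))^{1/(1+|\rho|)}$ for jointly Gaussian standard normal vectors with $\Cov(N,N')=\rho I$.
\item[(G4)] $\int(\langle x,u(x)\rangle-\dv u(x))^2\gamma(dx)\le\int(|u|^2+\|Du\|_{HS}^2)\,d\gamma$ for bounded smooth Lipschitz vector fields $u$, where $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm.
\end{itemize}
In Lemmas \ref{Lloc} and \ref{Lwin} and in the proof of Theorem \ref{T2} we put
\[
b=\sqrt{2\ln n},\qquad \sigma=b^{-3/4},\qquad c=\sqrt{1-\sigma^2},\qquad a=\sigma b=b^{1/4},
\]
and we often suppress the index $n$. The first lemma is the heart of the argument.

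\begin{lem}\label{Lloc}
Let $h=h_n:\R^{d_n}\to[0,1]$ be Lipschitz with $\gamma\{h>0\}=O(1/n)$ and $\int|\nabla h|^2d\gamma=O(b^2/n)$. Let $X=cY+\sigma G$, where $Y,G$ are independent with law $\gamma$. There are Borel vector fields $\theta=\theta_n$ with $|\theta|\le1$ such that
\[
\E\Big[h(X)^2\,\Big|\frac{\langle G,\theta(Y)\rangle}{a}-1\Big|\Big]=o(1/n).
\]
\end{lem}

\prooflem{Lloc} \emph{Step 1: a small set that absorbs the noise.} Put $g=P_{c^2}(h^2)\in[0,1]$. Apply (G2) to $z\mapsto h(c^2x+\sqrt{1-c^4}z)$ and integrate over $x$. Since $1-c^4\le2\sigma^2$, we get
\[
\int g\ln\frac1g\,d\gamma\le\int h^2\ln\frac1{h^2}\,d\gamma+4\sigma^2\int|\nabla h|^2d\gamma=O(b^{1/2}/n).
\]
Hence $B=\{g>e^{-b}\}$ satisfies, for large $n$,
\begin{equation}\label{Bset}
\int_{B^c}g\,d\gamma=O(b^{-1/2}/n),\qquad \beta:=\gamma(B)\le e^b\int h^2d\gamma\le e^{2b}/n .
\end{equation}
Define $\kappa$ by $1-\Phi(\kappa)=e^{2b}/n$. Then $\kappa/b\to1$.

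\emph{Step 2: a vector field with prescribed divergence.} The function $\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. At $\beta$ it is at least $\kappa\beta$, by Mills' inequality. It therefore dominates $u\mapsto\kappa(\min(u,\beta)-u\beta)$. For $F$ as in (G1) it follows that
\[
\int|\nabla F|\,d\gamma\ge\kappa\int_\R\big(\gamma(B\cap\{F>t\})-\beta\gamma\{F>t\}\big)\,dt=\kappa\int F(\ind_B-\beta)\,d\gamma .
\]
The same holds for $-F$. So the right-hand side is a linear functional of $\nabla F$, of norm at most one, on a subspace of $L^1(\gamma;\R^{d_n})$. By the Hahn-Banach theorem there is a Borel vector field $\theta_0$ with $|\theta_0|\le1$ and
\[
\int\langle\theta_0,\nabla F\rangle\,d\gamma=\kappa\int F(\ind_B-\beta)\,d\gamma
\]
for all such $F$. Put $\theta=P_c\theta_0$. Then $\theta$ is smooth and $|\theta|\le1$. Summing \eqref{Bessel} over the coordinates gives $\|D\theta\|_{HS}\le1/\sigma$. Moreover
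\[
\int\langle\theta,\nabla F\rangle\,d\gamma=\frac1c\int\langle\theta_0,\nabla P_cF\rangle\,d\gamma=\frac\kappa c\int F(P_c\ind_B-\beta)\,d\gamma ,
\]
and integration by parts yields
\begin{equation}\label{div}
\langle y,\theta(y)\rangle-\dv\theta(y)=\frac\kappa c\big(P_c\ind_B(y)-\beta\big).
\end{equation}

\emph{Step 3: concentration.} The vector $N=\sigma Y-cG$ is standard normal and independent of $X$. We have $Y=cX+\sigma N$ and $cG=\sigma Y-N$. By \eqref{div},
\[
c\langle G,\theta(Y)\rangle=\frac{\sigma\kappa}c\big(P_c\ind_B(Y)-\beta\big)-R,\qquad R=\langle N,\theta(Y)\rangle-\sigma\dv\theta(Y).
\]
Applying (G4) to $u(z)=\theta(cX+\sigma z)$ gives $\E[R^2\mid X]\le2$. Also
\[
\Big|\frac{\langle G,\theta(Y)\rangle}a-1\Big|\le\frac\kappa{c^2b}\big(P_c\ind_{B^c}(Y)+\beta\big)+\Big|\frac\kappa{c^2b}-1\Big|+\frac{|R|}{ca}.
\]
Multiply by $h(X)^2$ and take expectations. Since $\E[h(X)^2P_c\ind_{B^c}(Y)]=\int_{B^c}g\,d\gamma$ and $\E h(X)^2=O(1/n)$, the claim follows from \eqref{Bset}. \QED

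The next three lemmas are proved in the Appendix.

\begin{lem}\label{Lwin}
Let $T=\{1,\dots,k\}$, let $C=(K-2\lambda_{il}^2)$ be positive definite, and let $W_n$ be Gaussian with mean $-\frac K2\one$ and covariance tending to $C$. Let $U\sim N(-a^2,a^2)$ be independent of $W_n$, with density $\pi_n$. Denote by $q_n$ the density of $S=U\one+W_n$ and by $q$ that of $\mu$. Fix $r>0$ and $t_n=o(a^2)$. There are $\delta_n\to0$ such that, for large $n$, all $|t|\le t_n$ and all Borel sets $B_i\subset[0,r]$,
\[
\int_{\bigcup_i\{s_i\in B_i\}}|q_n(t\one+s)-\pi_n(t)q(s)|\,ds\le\delta_n\sum_i\pk{S_i-t\in B_i}.
\]
\end{lem}

By the \emph{axes} of $\EE$ we mean the points with exactly one coordinate different from $-\infty$.

\begin{lem}\label{Lcone}
$a)$ The class $\KK$ is unchanged if in its definition $([0,1],dv)$ may be replaced by any standard Borel space with a $\sigma$-finite measure. It is closed under finite sums and contains all Radon measures carried by the axes.

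$b)$ If $\nu_n\in\KK$ converge vaguely to a Radon measure $\nu$, then $\nu\in\KK$.
\end{lem}

For $k=2$ and $p,q\ge0$ put $J(p,q)=\mu\{s_1>-\ln p,\ s_2>-\ln q\}=\E\min(pe^{W_1},qe^{W_2})$. The last lemma is a version of Borell's inequality for $\mu$, with its equality case.

\begin{lem}\label{Lre}
Let $k=2$ and $0<m(A),m(B)<\infty$. Then $\mu(A\times B)\le J(m(A),m(B))$, with equality if and only if $A$ and $B$ are right half-lines up to null sets.
\end{lem}

\prooftheo{T2} \emph{Step 1: a common factor.} By \eqref{HR} we can fix $K$ so large that $C=(K-2\lambda_{il}^2)$ is positive definite. The matrices $C_n=(K-b^2(1-\rho_{il,n}))$ tend to $C$. For large $n$ we may therefore write
\[
X_{in}=\tau X+\Delta_i/b,\qquad \tau=\sqrt{1-K/b^2},
\]
where $X$ has law $\gamma$ and $(\Delta_i)$ is an independent centered Gaussian family with covariance $C_n\otimes I$. Put $A=\bigcup_i\{f_{in}>-\infty\}$, so that $\gamma(A)\le L/n$ for a constant $L$. With $p=P_\tau\ind_A$ we have $\pk{X_{in}\in A\mid X}=p(X)$ for every $i$.

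Call $i$ \emph{active} if $Z_i=f_{in}(X_{in})>-\infty$, and let $\mathcal N$ be the number of active indices. The correlations associated with $C_n$ stay away from $\pm1$. By (G3) there is thus $\varepsilon>0$ with $\pk{X_{in}\in A,X_{ln}\in A\mid X}\le p(X)^{1+\varepsilon}$ for $i\ne l$ and large $n$. Fix $\eta\in(0,1)$ and put $D=\{p>\eta\}$. Then
\begin{equation}\label{dust}
n\gamma(D)\le L/\eta,\qquad n\pk{\mathcal N\ge2,\ X\notin D}\le k^2L\eta^\varepsilon .
\end{equation}

\emph{Step 2: one direction.} The function $h=\min(1,(2p/\eta-1)_+)$ equals one on $D$, and $\gamma\{h>0\}\le2L/(\eta n)$. By \eqref{Bessel} it is Lipschitz and $\int|\nabla h|^2d\gamma\le4Lb^2/(K\eta^2n)$. Write $X=cY+\sigma G$, with $(Y,G)$ independent of $(\Delta_i)$, and take $\theta$ from Lemma \ref{Lloc}.

We may assume $|\theta|=1$. To see this, give all the Gaussian vectors one more coordinate, which $f_{in}$ and $h$ ignore, and give $\theta$ the additional component $\sqrt{1-|\theta|^2}$. The expectation in Lemma \ref{Lloc} changes by $O(1/(an))$. Now define
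\[
U=a\langle G,\theta(Y)\rangle-a^2,\qquad W_{in}=\langle\Delta_i,\theta(Y)\rangle/\tau-K/2,\qquad S_i=U+W_{in},
\]
and $\omega=(Y,G^\perp,\Delta_1^\perp,\dots,\Delta_k^\perp)$, where $\perp$ denotes projection onto the orthogonal complement of $\theta(Y)$. Given $Y$, the pair $(U,W_n)$ is independent of these projections, and its law does not depend on $Y$. Hence $S$ is independent of $\omega$ and has the law in Lemma \ref{Lwin}. Likewise $W_n$ is independent of $X$. Since
\[
X_{in}=\tau cY+\tau\sigma G^\perp+\frac{\Delta_i^\perp}b+\frac\tau b\Big(S_i+a^2+\frac K2\Big)\theta(Y),
\]
we have $Z_i=\chi_i(\omega,S_i)$ for Borel functions $\chi_i$.

Lemma \ref{Lloc} gives $n\E[\ind_D(X)|U|]=o(a^2)$, while $n\E[\ind_D(X)\max_i|W_{in}|]=O(1)$. By Markov's inequality there are $t_n\to\infty$ with $t_n=o(a^2)$ and
\begin{equation}\label{good}
n\pk{X\in D,\ \max_i|S_i|>t_n/2}\to0 .
\end{equation}

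\emph{Step 3: cutting into windows.} Fix $r>0$. For $t\in\R$ let $Z_i^t=Z_i$ if $S_i\in[t,t+r]$, and $Z_i^t=-\infty$ otherwise. Consider the measure
\[
\nu'=\frac nr\int_\R\pk{Z^t\in\cdot}\,dt\quad\text{on }\EE .
\]
For each outcome, compare the point mass $\delta_Z$ with $r^{-1}\int\delta_{Z^t}dt$ on $\EE$. They coincide if $\mathcal N\le1$. Otherwise let $\varrho\le2\max_i|W_{in}|$ be the range of the active $S_i$. The set of $t$ with $Z^t\in\EE$ has length at most $\min(kr,r+\varrho)$, and $Z^t=Z$ on an interval of length $(r-\varrho)_+$. The distance between the two measures is thus at most $\min(k+1,3\varrho/r)$. Using the first bound on $\{X\notin D\}$ and the second on $\{X\in D\}$, we get from \eqref{dust}
\begin{equation}\label{cut}
\|n\pk{Z\in\cdot}-\nu'\|\le(k+1)k^2L\eta^\varepsilon+\frac{6L}{\eta r}\,\E\max_i|W_{in}| .
\end{equation}

\emph{Step 4: approximation of $\nu'$.} Put $\psi_i((\omega,t),s)=\chi_i(\omega,t+s)$ for $s\in[0,r]$, and $-\infty$ otherwise. Then $Z_i^t=\psi_i((\omega,t),S_i-t)$. Let $\nu^{(1)}\in\KK$ be defined by these functions and by the measure $(n/r)\pi_n(t)\ind\{|t|\le t_n\}\,\mathbb P(d\omega)\,dt$ for the mark $(\omega,t)$. Apply Lemma \ref{Lwin} for each $(\omega,t)$, with $B_i=\{s:\psi_i((\omega,t),s)>-\infty\}$. It shows that the part of $\nu'$ coming from $|t|\le t_n$ differs from $\nu^{(1)}$ in norm by at most
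\[
\delta_n\frac nr\sum_i\int_\R\pk{Z_i^t>-\infty}\,dt\le\delta_nkL .
\]
Consider next the part of $\nu'$ coming from $|t|>t_n$. Its restriction $\nu^{(2)}$ to the axes belongs to $\KK$. By \eqref{dust} and \eqref{good}, its mass off the axes is at most
\[
kn\pk{\mathcal N\ge2,\ \max_i|S_i|>t_n-r}\le k^3L\eta^\varepsilon+o(1).
\]
Together with \eqref{cut} this gives
\[
\limsup_{n\to\infty}\|n\pk{Z\in\cdot}-\nu^{(1)}-\nu^{(2)}\|\le L'\big(\eta^\varepsilon+(\eta r)^{-1}\big),
\]
where $L'$ does not depend on $\eta$ or $r$. Since $\nu^{(1)}+\nu^{(2)}\in\KK$, it remains to let $r\to\infty$ and then $\eta\to0$. \QED

In what follows, a \emph{test function} is a product $F(z)=\prod_{i\in I}F_i(z_i)$, where $I\ne\emptyset$ is finite and each $F_i:[-\infty,\infty]\to[0,1]$ is continuous and vanishes near $-\infty$. Test functions determine Radon measures on $\EE$ and their vague convergence.

\prooftheo{T1} Clearly $c)$ implies $a)$.

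$a)\Rightarrow b)$. Let $\ell_i\ge-\infty$ be the lower endpoint of $M_i$, and take an increasing homeomorphism $\chi_i:[\ell_i,\infty]\to[-\infty,\infty]$. The row maxima of $Z'_{in}=\chi_i(\max(Z_{in},\ell_i))$ converge in law to $M'=(\chi_i(M_i))_i$, and $\pk{M_i'<x}>0$ for all real $x$. Hence the measures $\nu_n=n\pk{Z_n'\in\cdot}$ are uniformly bounded on each set $\{z_i\ge x\}$. Along a subsequence they converge vaguely to a Radon measure $\nu$, and
\begin{equation}\label{expo}
\pk{M'_i\le x_i,\ i\in I}=\exp\big(-\nu\{z_i>x_i\text{ for some }i\in I\}\big).
\end{equation}
This holds first outside countably many values of each $x_i$, and then for all $x_i\in[-\infty,\infty)$ by monotone limits.

For $j\ge2$ let $Z_n^{(j)}$ be obtained from $Z_n'$ by putting $-\infty$ in every coordinate with $i>j$ or $Z'_{in}\le-j$. By Theorem \ref{T2}, the distance from $n\pk{Z_n^{(j)}\in\cdot}$ to $\KK$ tends to zero for fixed $j$. It therefore does so for some sequence $j=j_n\to\infty$. On each test function, $n\pk{Z_n^{(j_n)}\in\cdot}$ agrees with $\nu_n$ for large $n$. So $\nu$ is a vague limit of members of $\KK$, and $\nu\in\KK$ by Lemma \ref{Lcone}.

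If the functions $\psi_i'$ represent $\nu$, put $\psi_i=\chi_i^{-1}\circ\psi_i'$. Then \eqref{expo} gives \eqref{marked} when all $x_i\ge\ell_i$. If some $x_i<\ell_i$, both sides of \eqref{marked} vanish, because $\psi_i\ge\ell_i$ and $\mu$ is infinite.

$b)\Rightarrow c)$. For $x\in\R^2$ put $v(x)=\arg(x)/(2\pi)\in[0,1)$ and $s_n(x)=|x|^2/2-\ln n$. Let $f_{in}(x)$ be $\psi_i(v(x),s_n(x))$ truncated to $[-n,n]$, and write $\xi_{in}=(v(X_{in}),s_n(X_{in}))$. The measure $n\pk{\xi_{in}\in\cdot}$ is exactly $dv\otimes m$ restricted to $\{s>-\ln n\}$.

Condition on $\xi_{in}=(v,s)$ with $0<v<1$. The vectors $N_l=X_{ln}-\rho_{il,n}X_{in}$ are independent of $X_{in}$, with covariances $(\rho_{lj,n}-\rho_{il,n}\rho_{ij,n})I_2$. Hence $v(X_{ln})\to v$ in probability, and the differences
\[
s_n(X_{ln})-s=-(1-\rho_{il,n}^2)(s+\ln n)+\rho_{il,n}\langle X_{in},N_l\rangle+|N_l|^2/2
\]
converge jointly to the Gaussian law \eqref{incr}. By dominated convergence, for finite $I\ne\emptyset$,
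\[
n\pk{\xi_{in}\in A_i,\ i\in I}\to\int_0^1\mu\{s:(v,s_i)\in A_i,\ i\in I\}\,dv
\]
whenever the $A_i$ are finite unions of bounded rectangles. Replacing the $A_i$ by sets $A_i'$ changes either side by at most $\sum_i(dv\otimes m)(A_i\triangle A_i')$. So the convergence extends to all Borel sets of finite measure.

Inclusion-exclusion gives the corresponding statement for the event that $\xi_{in}\in A_i$ for some $i\in I$. That statement also holds if some $A_i$ has infinite measure, the limit then being infinite. Taking $A_i=\{\psi_i>x_i\}$ shows that $\pk{M_{in}\le x_i,\ i\in I}$ tends to \eqref{marked}. \QED

\prooftheo{T3} $a)$ We have $V_g(x)=\int\max_ie^{s_i-x_i}g_i(s_i)\,\mu(ds)$. So the exponent measure of $G_g$ lies in $\KK$: use a mark $u$ with distribution $m$ and $\psi_i(u,s)=u+s+\ln g_i(s)$. Lemma \ref{Lcone} and Theorem \ref{T1} now give sufficiency.

Conversely, let $H$ be given by \eqref{marked}. Being max-stable, it has exponent measure $\nu=\int\pk{u\one+\Theta\in\cdot}\,m(du)$ for some random vector $\Theta$ in $[-\infty,\infty)^k$ with $\E e^{\Theta_i}=1$, see \cite[Chapter 5]{Resnick}. As the margins are unit Gumbel, the functions
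\[
g_i^r(v,s)=r^{-1}e^{\psi_i(v,s)-s}\,\ind\{0\le\psi_i(v,s)\le r\}
\]
are probability densities on $[0,1]\times\R$. Extend the notation $V_g$ to non-negative integrable $g_i$. Then
\begin{align*}
\int_0^1V_{g^r(v,\cdot)}(x)\,dv&=\frac1r\int\max_ie^{z_i-x_i}\ind\{0\le z_i\le r\}\,\nu(dz)\\
&=\E\,\frac1r\int_\R\max_ie^{\Theta_i-x_i}\ind\{0\le u+\Theta_i\le r\}\,du .
\end{align*}
By dominated convergence this tends to $\E\max_ie^{\Theta_i-x_i}=-\ln H(x)$ as $r\to\infty$.

Next, $|V_g(x)-V_{g'}(x)|\le\sum_ie^{-x_i}\|g_i-g_i'\|_{1}$. We may thus approximate the $g_i^r$ by densities that are step functions of $v$ and compactly supported in $s$. This replaces the integral over $v$ by a finite sum $\sum_jV_{g^{(j)}}$, with compactly supported $g_i^{(j)}$ and $\sum_j\int g_i^{(j)}=1$. Finally put $g_i=\sum_jg_i^{(j)}(\cdot-jL)$. For given $W$ and large $L$, different $j$ contribute to disjoint ranges of $u$ in \eqref{Hg}. Hence $V_g\to\sum_jV_{g^{(j)}}$ as $L\to\infty$, again by dominated convergence.

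$b)$ Put $A_v(x)=\{\psi_1(v,\cdot)>x\}$ and $B_v(y)=\{\psi_2(v,\cdot)>y\}$. Their $m$-measures $p_v(x)$ and $q_v(y)$ integrate over $v$ to $e^{-x}$ and $e^{-y}$. By Lemma \ref{Lre} and the formula for $J$,
\begin{align*}
\ln H(x,y)+e^{-x}+e^{-y}&=\int_0^1\mu(A_v(x)\times B_v(y))\,dv\\
&\le\int_0^1J(p_v(x),q_v(y))\,dv\le J(e^{-x},e^{-y}).
\end{align*}
This says that $H\le H_\lambda$. Suppose that equality holds at $(x,y)$. Then for almost every value of $W$, the function $v\mapsto p_v(x)e^{W_1}-q_v(y)e^{W_2}$ does not change sign outside a null set. Since $W_1-W_2$ has full support, $e^xp_v(x)=e^yq_v(y)$ for almost all $v$. By Lemma \ref{Lre}, for almost all $v$ the two sets are also either both null or both half-lines up to null sets.

By max-stability, equality on an open set extends to a strip $\{y-x\in O\}$, where $O$ is an open interval. Outside one null set of $v$, the conclusions above hold at all rational points of the strip. Moving between such points by horizontal and vertical steps shows that $e^xp_v(x)$ and $e^yq_v(y)$ equal the same constant for all rational $x,y$. Both inequalities are then equalities at all rational points, so $H=H_\lambda$. \QED

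\prooftheo{T4} Limits of row maxima are max-infinitely divisible, see \cite[Chapter 5]{Resnick}. For the converse, note that the set of attainable limits is weakly closed, by a diagonal argument. Discretizing the exponent measure, it suffices to obtain the law of the maximum of a point $z_0\in\R^2$ and the points of a Poisson process with finitely supported intensity $\sum_{j\ge1} c_j\delta_{z_j}$, $c_j>0$.

The variable $|X|^2/R^2$ is uniform on $(0,1)$ and independent of $R$. So
\[
Q(t):=\pk{|X|>1-t}=\E\big(1-(1-t)^2/R^2\big)_+\sim2\int_0^t\pk{R>1-s}\,ds,\qquad t\downarrow0,
\]
is regularly varying with index $\alpha+1$. The angle of $X$ is uniform and independent of $|X|$, which gives
\[
Q(u/2)\arccos(1-u/2)\le\pi\,\pk{X^{(1)}>1-u}\le Q(u)\arccos(1-u).
\]
Thus $nQ(u_n)$ has exact order $u_n^{-1/2}$. Choose $t_n\to0$ with $t_n/u_n\to\infty$ so slowly that $nQ(t_n)\sqrt{u_nt_n}\to0$. Since $nQ(t_n)\to\infty$, the annulus $\{1-t_n<|x|\le1\}$ contains, for large $n$, disjoint sectors $D_j$ with angles $2\pi c_j/(nQ(t_n))$. Each of $X_{1n},X_{2n}$ lies in $D_j$ with probability $c_j/n$.

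If $|X|>1-t_n$, then $|Y|^2\le2t_n$, so that $|X_{2n}-X_{1n}|=O(\sqrt{u_nt_n})$. This is of smaller order than $t_n$ and than the angles of the sectors. Since $|X_{2n}|\le1$ and $Q$ is regularly varying, $\pk{X_{2n}\in D_j\mid X_{1n}\in D_j}\to1$. Let $f_{in}$ be the $i$th coordinate of $z_j$ on $D_j$, and of $z_0$ elsewhere. The Poisson limit theorem completes the proof. \QED

\section*{Appendix}

We prove Lemmas \ref{Lwin}--\ref{Lre} and the claim in Example \ref{E3}.

\prooflem{Lwin} Let $p_n$ be the density of $W_n$ and $p$ that of $N(-\frac K2\one,C)$. The latter law is an admissible choice for $W$ in the definition of $\mu$. Put
\[
E_{n,t}(u)=\pi_n(t+u)/\pi_n(t)=\exp\big(-u-ut/a^2-u^2/(2a^2)\big).
\]
Fix $s_i=x\in[0,r]$ and integrate over the remaining coordinates $s_{-i}$. The substitution $w=s-u\one$ gives
\[
\int\Big|\frac{q_n(t\one+s)}{\pi_n(t)}-q(s)\Big|\,ds_{-i}\le\int_{\R^k}\big|p_n(w)E_{n,t}(x-w_i)-p(w)e^{w_i-x}\big|\,dw .
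\]
For each $w$ the integrand tends to zero uniformly in $x\in[0,r]$ and $|t|\le t_n$. For large $n$ it is bounded by a constant times $\exp(2|w_i|-c'|w|^2)$, with $c'>0$. So the right-hand side is at most some $\epsilon_n\to0$, uniformly in $i$, $x$ and $t$. Since $\int q\,ds_{-i}=e^{-x}$, the density of $S_i-t$ on $[0,r]$ is at least $\pi_n(t)(e^{-r}-\epsilon_n)$. The claim holds with $\delta_n=\epsilon_n/(e^{-r}-\epsilon_n)$. \QED

\prooflem{Lcone} $a)$ We use the scaling property
\begin{equation}\label{scale}
\mu(B-u\one)=e^u\mu(B),\qquad u\in\R .
\end{equation}
Write a non-zero $\sigma$-finite mark measure as $w(\omega)P(d\omega)$, with $w>0$ and $P$ a probability measure. By \eqref{scale} we may replace it by $P$ if we replace $\psi_i(\omega,s)$ by $\psi_i(\omega,s+\ln w(\omega))$. Further, $P$ is a Borel image of Lebesgue measure on $[0,1]$. Sums correspond to disjoint unions of mark spaces. A measure carried by the axes serves as its own mark measure, with $\psi_i(z,s)=z_i$ for $s>0$ and $-\infty$ otherwise.

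$b)$ The $\nu_n$ are uniformly bounded on each set $\{z_i\ge x\}$. So there are continuous $w_i:[-\infty,\infty]\to[0,1]$, vanishing exactly at $-\infty$, with $\sup_n\int w_i(z_i)\,d\nu_n\le2^{-i}$. Let $\psi^n$ represent $\nu_n$, and put
\[
L_n(v)=\sum_i\int w_i(\psi_i^n(v,s))\,m(ds),\qquad\text{so that}\quad\int_0^1L_n(v)\,dv\le1 .
\]
Marks with $L_n(v)=0$ contribute nothing on $\EE$. For the others, replace $\psi_i^n(v,s)$ by $\psi_i^n(v,s-\ln L_n(v))$ and $dv$ by $L_n(v)dv$. By \eqref{scale} this leaves $\nu_n$ unchanged. The mark measure now has mass at most one, and the displayed sum equals one.

Let $\YY$ be the space of Markov kernels $y$ from $\R$ to $[-\infty,\infty]$, modulo Lebesgue null sets (Young measures). Identifying $y$ with the probability measure $\varphi(s)ds\,y(s,dz)$ makes $\YY$ compact and metrizable. Convergence in $\YY$ means that $yF=\int F(z)y(\cdot,dz)$ converges weak* in $L^\infty(\R)$ for each continuous $F$. The set
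\[
\YY_1=\Big\{(y_i)\in\YY^T:\ \sum_i\int y_iw_i\,dm\le1\Big\}
\]
is compact, since the sum is lower semicontinuous. For $y\in\YY_1$ let $\mu_y$ be the restriction to $\EE$ of $\int\bigotimes_iy_i(s_i,\cdot)\,\mu(ds)$. We have shown that $\nu_n=\int\mu_y\,Q_n(dy)$ for measures $Q_n$ on $\YY_1$ of mass at most one. Along a subsequence, $Q_n\to Q$ weakly.

The measure $\tilde\nu=\int\mu_y\,Q(dy)$ is Radon and belongs to $\KK$. Indeed, choose a jointly measurable version of $(y,s)\mapsto y(s,\cdot)$, for instance as a limit of averages over dyadic intervals. Take as the mark $y$ together with independent uniform variables $v_i$, and let $\psi_i$ be the $v_i$-quantile of $y_i(s,\cdot)$.

Let $F=\prod_{i\in I}F_i$ be a test function and $g_i=y_iF_i$, so that $\mu_y(F)=\int\prod_{i\in I}g_i(s_i)\,d\mu$. There is a constant $L$ with $F_i\le Lw_i$ for $i\in I$. Hence $0\le g_i\le1$ and $\int g_i\,dm\le L$ on $\YY_1$. The integral over the box $[-2r,2r]^I$ is continuous in $y$, because on the box the density of $\mu$ is a uniform limit of sums of products. So $\mu_y(F)$ is lower semicontinuous in $y$.

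Suppose that $I$ contains two indices $i\ne l$. We bound the integral outside the box in three parts. The region $s_i>r$ contributes at most $e^{-r}$. By \eqref{incr} the density of $(s_i,s_l)$ is at most $e^{-s_l}/\lambda_{il}$, so the region $s_i<-r$ contributes at most
\[
\frac L{\lambda_{il}}\int_{-\infty}^{-r}g_i(s)\,ds\le\frac{L^2e^{-r}}{\lambda_{il}} .
\]
The rest contributes at most $L$ times the probability that one of the Gaussian increments $s_j-s_i$, $j\in I$, exceeds $r$ in modulus. These bounds tend to zero uniformly on $\YY_1$. Thus $\mu_y(F)$ is continuous in $y$ when $|I|\ge2$.

It follows that $\nu(F)=\tilde\nu(F)$ if $|I|\ge2$, and $\nu(F)\ge\tilde\nu(F)$ if $|I|=1$. The difference of the $i$th margins of $\nu$ and $\tilde\nu$ on $(-\infty,\infty]$ is therefore a non-negative Radon measure. Place it on the $i$th axis, and let $\nu^0$ be the sum over $i$. Then $\nu$ and $\tilde\nu+\nu^0$ agree on all test functions, and $\nu\in\KK$ by $a)$. \QED

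\prooflem{Lre} Half-lines give equality by the definition of $J$. By symmetry it suffices to prove strict inequality when $B$ is not a right half-line up to a null set. With $N\sim N(0,1)$ put
\[
p(s)=\pk{s-2\lambda^2+2\lambda N\in B}\in(0,1),\qquad u=2\lambda\Phi^{-1}\circ p .
\]
We have $2\lambda p'(s)=\E[N\ind\{s-2\lambda^2+2\lambda N\in B\}]$. Among events of a given probability, only an upper tail of $N$ maximizes this expectation. Hence $u'<1$ everywhere.

Let $G(t)=m\{u>t\}$, which is finite since $\int p\,dm=m(B)$. For $r>0$ the open set $\{s:u(s-r)>t-r\}$ has $m$-measure $e^{-r}G(t-r)$ and contains the closed set $\{u\ge t\}$. If $G(t)>0$, the latter is neither empty nor $\R$, so the difference is a non-empty open set. Thus $e^tG(t)$ is strictly decreasing as long as it is positive. With $\varphi_\lambda$ the $N(0,4\lambda^2)$ density, we have $p(s)=\int\ind\{u(s)>t\}\varphi_\lambda(t)dt$. Consequently
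\[
\int G\varphi_\lambda\,dt=m(B),\qquad\mu(A\times B)=\int_Ap\,dm\le\int\min(m(A),G)\,\varphi_\lambda\,dt .
\]
For half-lines with the same measures, $G$ becomes $G^*(t)=\text{const}\cdot e^{-t}$, and the last integral equals $J(m(A),m(B))$. The difference $G-G^*$ has $\varphi_\lambda$-integral zero and changes sign exactly once, from positive to negative. So its $\varphi_\lambda$-integral over any $(t_1,\infty)$ is negative. Choose $t_1$ with $G^*(t_1)=m(A)$. The claim follows from
\[
\min(m(A),G)-\min(m(A),G^*)\le(G-G^*)\,\ind\{t>t_1\}.
\]
\QED

\noindent{\bf Proof of the claim in Example \ref{E3}.} Suppose that the law is a limit with $d_n=1$. For $j=1,2,3$ let $A_j$ and $B_j$ be the preimages of $(j-\frac12,j+\frac12]$ under $f_{1n}$ and $f_{2n}$. Convergence of the maxima gives
\[
n\gamma(A_j)\to1,\qquad n\gamma(B_j)\to1,\qquad n\pk{X_{1n}\in A_j,\ X_{2n}\in B_{j'}}\to2(1-\Phi(\lambda))\,\ind\{j=j'\}.
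\]
The density of $(X_{1n},X_{2n})$ with respect to $\gamma\otimes\gamma$ is the symmetric function
\[
k_n(x,y)=(1-\rho_n^2)^{-1/2}\exp\Big(\frac{x^2}2-\frac{(x-\rho_ny)^2}{2(1-\rho_n^2)}\Big).
\]
Let $b_n>0$ solve $n\varphi(b_n)=b_n$, and put $D_n=[b_n-r/b_n,\,b_n+r/b_n]$. We have $k_n=O(ne^{-r})$ for $|x|\le b_n-r/b_n$, and $\gamma\{|x|>b_n+r/b_n\}=O(e^{-r}/n)$, with constants independent of $r$. The sets $D_n\times(-D_n)$ and $(-D_n)\times D_n$ have probability $o(1/n)$.

Fix $r$ large. There is then $\epsilon>0$ such that, for large $n$ and each $j$, one of the two intervals $\pm D_n$ meets both $A_j$ and $B_j$ in measure at least $\epsilon/n$. Two indices $j\ne j'$ must use the same interval. On its square $k_n/n$ is bounded away from zero, and therefore so is $n\pk{X_{1n}\in A_j,X_{2n}\in B_{j'}}$. This is a contradiction. \QED

\end{document}
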